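Claude

*Autonomous unpublished manuscript*

*Research Note*

# Abduction with Few Negations and Few Faults: Two Dichotomies over Finite Domains

## Abstract

Explanations can be computed from a knowledge base by conjunction, projection and negation. We ask for which finite-domain constraint languages, with equality and constants, these operations stay polynomial under any fixed number of negations. For *signed* languages, those containing all unary constraints, the criterion is a Mal'tsev polymorphism. For arbitrary languages, when formulas may also tolerate a fixed number of faults among components of fixed size, the criterion is that all nonempty fibres of a projection have equal size. When the relevant criterion fails, the problems are hard for every level of the polynomial hierarchy as the fixed bound grows. Both dichotomies carry over to abduction from such formulas.

## 1. Introduction

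An abduction problem asks for values of some distinguished variables that are compatible with a knowledge base and force an observation. Zanuttini (2003) solves it with three operations on sets of models: conjunction, projection and negation. He shows that his algorithm is polynomial for systems of linear equations over the two-element field. He also observes that it is correct for multivalued theories, such as signed formulas (Beckert et al., 1999), and leaves open when it is polynomial for them.

We study this question for bounded compositions of the three operations. Such compositions arise quickly. The observation may be a Boolean combination of several systems of constraints, or the explanations of one problem may form the knowledge base of another. In diagnosis, an explanation may have to remain valid when up to $t$ components fail.

We prove two classifications.

- Allow a fixed number of negations and a fixed number of statements "at most $t$ of these components fail", with $t$ and the size of a component fixed. A finite language is then polynomial if it is *uniform* (Definition 1), and hard otherwise.
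- Allow a fixed number of negations only. A *signed* language is then polynomial if it has a Mal'tsev polymorphism, and hard otherwise. The same holds for every language on at most three values.

Here "hard" means that every level of the polynomial hierarchy is reached for some value of the fixed bound. Both criteria are decidable. The first algorithm counts models. The second also applies to languages for which counting models is #P-hard.

The theorems concern all bounded compositions together. A language on the hard side, such as 2CNF, may still allow polynomial abduction for plain conjunctive knowledge bases.

Sections 2 and 3 give the definitions and the theorems, and Section 4 relates them to earlier work. Section 5 gives the algorithm for uniform languages and Section 6 the one for signed languages. Section 7 proves hardness, and Section 8 discusses what remains open.

## 2. Preliminaries

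Let $D$ be a finite set with at least two elements. A *language* $\Gamma$ is a finite set of relations on $D$. It is *signed* if it contains every subset of $D$ as a unary relation. An *atom* has the form $R(\bar x)$ with $R\in\Gamma$, $x=y$, or $x=c$ with $c\in D$. A *pp-formula* is built from atoms by $\wedge$ and $\exists$. The *fibres* of $\phi(\bar x,\bar y)$ are the sets $\phi(a)=\{b\mid\phi(a,b)\}$.

An operation $p:D^3\to D$ *preserves* a relation if the relation is closed under coordinatewise application of $p$. The operation is *Mal'tsev* if $p(a,a,b)=p(b,a,a)=b$, and is a *minority* if moreover $p(a,b,a)=b$. It is *conservative* if it always returns one of its arguments.

We call $\Gamma$ *Mal'tsev* if some Mal'tsev operation preserves all its relations. This operation then preserves all relations defined by pp-formulas, and satisfiability of pp-formulas is decidable in polynomial time (Bulatov & Dalmau, 2006). The following lemma is classical.

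**Lemma 1** *$\Gamma$ is Mal'tsev if and only if any two fibres of any pp-formula are equal or disjoint.*

**Proof** A Mal'tsev operation maps $(a,c),(b,c),(b,d)$ to $(a,d)$, which gives one direction. Conversely, consider the pairs of binary operations $(f(x,x,y),f(x,y,y))$, where $f$ ranges over the ternary operations preserving $\Gamma$. Seen as pairs of tables, they form a pp-definable relation. The three projections give the pairs $(x,x),(x,y),(y,y)$. Hence $(y,x)$ is also such a pair. □

**Definition 1 (uniform language)** *$\Gamma$ is* uniform *if, for every pp-formula, all its nonempty fibres have the same size.*

**Lemma 2** *$\Gamma$ is uniform if and only if it is Mal'tsev and every pp-definable equivalence relation on a subset of $D$ has classes of equal size. In that case the common size of the nonempty fibres of a pp-formula can be computed in polynomial time.*

**Proof** Let $\Gamma$ be uniform. The condition on equivalence relations is a special case of uniformity. If $\phi(a)$ meets $\phi(b)$, then the fibres of $\phi(\bar x,\bar y)\wedge\phi(\bar x',\bar y)$ at $(a,a)$, $(a,b)$ and $(b,b)$ have equal size. Thus $\phi(a)=\phi(b)$, and Lemma 1 applies.

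Conversely, take $\phi(\bar x,y_1,\dots,y_m)$. Let $E_j$ relate $c$ and $c'$ when two models agree on $\bar x,y_1,\dots,y_{j-1}$ and give $y_j$ the values $c$ and $c'$. By Lemma 1, $E_j$ is a pp-definable equivalence relation on a subset of $D$, and the values available for $y_j$ after any feasible prefix form one of its classes. If these classes have size $e_j$, every nonempty fibre has size $\prod_j e_j$. Each $E_j$ is computed by $|D|^2$ satisfiability tests. □

Since pp-definability is decidable, so is uniformity. Cosets of subgroups of powers of any finite group form uniform languages.

We need one more example. Let $\Delta$ be any language consisting of unary relations, graphs of partial bijections, and linear equations over a two-element set $\{0,1\}\subseteq D$. It is preserved by the minority that returns its first argument on three distinct values. On any subset, this operation preserves only the two trivial equivalence relations. So $\Delta$ is uniform.

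**Lemma 3** *Let $p$ be Mal'tsev, and put $m(x,y,z)=p(u,p(z,u,z),p(y,x,z))$ with $u=p(x,y,z)$. Then $m$ is Mal'tsev, and it is a minority on every two-element subset or quotient on which $p$ acts.*

**Proof** Let $s=p(a,b,a)$. Then $m(a,a,b)=b$ and $m(b,a,a)=p(b,s,s)=b$. If $s\in\{a,b\}$, then $p(a,s,a)=s$, so $m(a,b,a)=p(s,s,b)=b$. □

## 3. Our Model of Abduction

**Definition 2 (bounded formula)** *A* gate *$[C_1,\dots,C_m]_t$ consists of conjunctions of atoms $C_i$, its* components*, and is true when at most $t$ of them are false. It is* unary *if each component has a single variable. Formulas are built from atoms and gates by $\wedge$, $\exists$ and $\neg$. A formula is $k$*-bounded *if it has at most $k$ negations and at most $k$ gates, and in every gate $t\le k$ and each component has at most $k$ variables.*

The numbers of variables, atoms, quantifiers and components are unrestricted. We call a quantity *bounded* if it is bounded in terms of $k$ and $\Gamma$. Disjunctions and blocks of universal quantifiers are abbreviations using negation.

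After renaming bound variables apart, a formula can be written recursively as
$$\exists\bar y\,(C\wedge G_1\wedge\dots\wedge G_a\wedge\neg\phi_1\wedge\dots\wedge\neg\phi_b),\tag{1}$$
where $C$ is a conjunction of atoms and the $G_i$ are gates. Hence a bounded sentence has a prenex form
$$Q_1X_1\dots Q_qX_q\ F,\tag{2}$$
where $q$ is bounded and $F$ is a Boolean function of boundedly many gates and conjunctions of atoms $L_j$. We write $Y_s=X_1\cup\dots\cup X_s$.

**Definition 3 (abduction problem, explanation)** *A $k$-bounded* abduction problem *consists of $k$-bounded formulas $\Sigma$ and $\alpha$ and a set $A$ of free variables. An* explanation *is a partial assignment $E$ to $A$ such that $\Sigma\wedge E$ is satisfiable and implies $\alpha$. It is* full *if it assigns all of $A$, and* best *if no proper restriction of it is an explanation.*

For instance, $\Sigma$ may be a linear system of which up to $t$ equations fail. Give each equation an error variable $e_i$ and add the gate $[e_1=0,\dots,e_m=0]_t$. A disjunction of linear equations over $\{0,1\}$ costs a single negation.

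**Theorem 1** *Let $\Gamma$ be any language. If $\Gamma$ is uniform, then for every $k$ the truth of $k$-bounded sentences is decidable in polynomial time. Otherwise, for every $\ell$ there is a $k$ for which this problem is $\Sigma_\ell^P$-hard.*

**Theorem 2** *Let $\Gamma$ be a signed language. If $\Gamma$ is Mal'tsev, then for every $k$ the truth of $k$-bounded sentences whose gates are all unary is decidable in polynomial time. Otherwise, for every $\ell$ there is a $k$ for which this problem is $\Sigma_\ell^P$-hard, even without gates.*

**Proposition 1** *In the polynomial cases of both theorems, for fixed $k$ and with the same restriction on gates, one can find a best explanation or report that none exists in polynomial time. Full explanations can be enumerated with polynomial delay. In the hard cases, the same hardness holds for deciding whether an explanation exists.*

**Proof** We run Zanuttini's algorithm. Let $\bar y$ be the free variables outside $A$. Every explanation extends to a full one, and the full ones are the models of the $(3k+2)$-bounded formula
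$$\exists\bar y\,\Sigma\ \wedge\ \neg\exists\bar y\,(\Sigma\wedge\neg\alpha).$$
Adding atoms $x=c$ does not change the bound, so models can be found and enumerated by fixing variables in turn. A full explanation is minimized by dropping assignments one at a time while $\alpha$ remains implied. Each such test is a bounded sentence.

Conversely, given a sentence $\psi$, take $\alpha=(x=c)$, $\Sigma=\neg(\psi\wedge\neg\alpha)$ and $A=\emptyset$. An explanation exists if and only if $\psi$ is true. □

## 4. Previous Work

Abduction from conjunctions of Boolean constraints was classified by Creignou and Zanuttini (2006) and by Nordh and Zanuttini (2008). Schmidt and Wrona (2013) classify it for equality constraints over an infinite domain. Bova, Chen and Valeriote (2013) study containment between two pp-formulas over a finite structure, which is a problem with one negation.

The closest work is that of Haase, Mansutti and Pouly (2026) on sentences with a fixed number of negations. They give sufficient conditions for polynomiality and verify them for three arithmetic theories. They do not classify structures. Theorem 2 classifies their problem for signed finite structures.

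Several of our tools have earlier sources.

- Eliminating quantifiers by counting cosets goes back to the Baur–Monk theorem for modules (Baur, 1976).
- The counting in Lemma 2 is that of Bulatov and Dalmau (2007) for uniform algebras.
- Carbonnel (2016) showed that conservative Mal'tsev operations yield minorities. Section 6.1 is close to the structure theory of Bodirsky and Moorhead (2025); we prove the form we need.
- The types in Section 6.3 follow Feferman and Vaught (1959).
- The guarded universal quantifier in Section 7 is that of Palyutin (1980).

## 5. A General Algorithm

We first treat uniform languages. A set of models will be represented as an integer combination of pp-definable sets. A gate produces polynomially many such sets, and we must keep inclusion–exclusion over them polynomial.

**Definition 4 (family, expansion)** *A* family *of order $r$ consists of an integer $t\le r$ and conjunctions of atoms $C_0,\dots,C_m$ on variables $\bar x\bar z$, each $C_i$ with $i\ge1$ having at most $r$ variables. Its* members *are the sets*
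$$L_I=\Big\{\bar x\ \Big|\ \exists\bar z\bigwedge_{i\notin I}C_i\Big\},\qquad I\subseteq\{1,\dots,m\},\ |I|\le t.$$
*An* expansion *of order $r$ of a function $f(\bar x)$ is an identity $f=\sum_Lc_L\mathbf 1_L$ with integer coefficients, where $L$ ranges over the members of at most $r$ families of order $r$.*

Two families are *conjoined* by renaming their variables $\bar z$ apart, merging their parts $C_0$, concatenating their other parts and adding their values of $t$. The intersection of a member of each is a member of the result.

**Lemma 4** *Let $\Gamma$ be Mal'tsev. Every nonempty intersection of members of a family of order $r$ is the intersection of at most $b=|D|^{r^2}$ of them.*

**Proof** Fix a member $L_I$, and let $S$ be the set of variables of the $C_i$ with $i\in I$. For an assignment $a$ to $S$, let $P_a$ consist of those $x$ for which some $(x,z)$ satisfies $\bigwedge_{i\notin I}C_i$ and agrees with $a$. These at most $b$ pieces cover $L_I$.

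We claim that a piece meeting a member $L_J$ is contained in it. Let $x\in P_a\cap L_J$, with witnesses $u$ for $P_a$ and $v$ for $L_J$. Let $x'\in P_a$ have witness $u'$, and put $v'=p(u',u,v)$. On the variables $\bar x$ this tuple equals $p(x',x,x)=x'$. For $i\notin I\cup J$ it satisfies $C_i$ because $u'$, $u$ and $v$ do. For $i\in I\setminus J$ it satisfies $C_i$ because $u'=u$ on $S$, so that $v'=v$ there. Hence $x'\in L_J$.

Now start from one member of the intersection and add the others in turn, keeping only those that shrink it. Each one kept removes at least one piece, and at least one piece survives. □

**Lemma 5** *Let $\Gamma$ be uniform. From an expansion of $f$ of bounded order, an expansion of $\mathbf 1_{f\ne0}$ of bounded order can be computed in polynomial time.*

**Proof** Let $r$ be the order. Let $\mathcal K$ be the set of distinct nonempty intersections of at most $rb$ members, including the whole space. It has polynomial size. Its elements are members of boundedly many conjoined families of bounded order. Inclusion between them is decided by comparing $|K\cap K'|$ with $|K|$, using Lemma 2.

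For $K\in\mathcal K$, put $v(K)=1$ if $\sum_{L\supseteq K}c_L\ne0$, and $v(K)=0$ otherwise. Going from larger sets to smaller ones, solve
$$v(K)=\sum_{K'\in\mathcal K,\ K'\supseteq K}d_{K'}.$$
The $d_K$ are integers of absolute value at most $2^{|\mathcal K|}$.

For a point $x$, let $K(x)$ be the intersection of all members containing it. By Lemma 4, $K(x)\in\mathcal K$. An intersection of members contains $x$ exactly when it contains $K(x)$. Thus $\sum_Kd_K\mathbf 1_K(x)=v(K(x))=\mathbf 1_{f\neq0}(x)$. □

The algorithm expands the indicator function of a formula of the form (1).

> expand $\mathbf 1_C$ by a family with one member;
> **For** every gate $G_i$ **do** expand $\mathbf 1_{G_i}$ by applying Lemma 5 to $\sum_{|I|\le t}\mathbf 1_{L_I}$;
> **For** every $\phi_j$ **do** expand $\mathbf 1_{\phi_j}$ recursively;
> $\sum_Lc_L\mathbf 1_L\leftarrow\mathbf 1_C\prod_i\mathbf 1_{G_i}\prod_j(1-\mathbf 1_{\phi_j})$, by conjoining families;
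> **For** every nonempty $L$ **do** $e_L\leftarrow$ the size of its nonempty fibres in $\bar y$;
> $f\leftarrow\sum_Lc_Le_L\mathbf 1_{\exists\bar yL}$;
> **return** the expansion of $\mathbf 1_{f\ne0}$ given by Lemma 5;

**Proposition 2** *If $\Gamma$ is uniform, the models of a $k$-bounded formula can be counted in polynomial time for every fixed $k$.*

**Proof** By uniformity, $f(x)$ is the number of values of $\bar y$ satisfying the body of (1). The sets $\exists\bar yL$ are members of the same families, with $\bar y$ moved into $\bar z$. So the algorithm is correct. It performs boundedly many operations on expansions, each polynomial and each keeping the order bounded. From the final expansion $\sum_K d_K\mathbf 1_K$, the number of models is $\sum_K d_K|K|$. □

This proves the polynomial half of Theorem 1.

## 6. Polynomial Classes of Signed Formulas

Counting cannot give Theorem 2. On $\{0,1,*\}$, take the unary relations and the relation "an even number of $x,y,z$ differ from $*$". This language is preserved by the minority that returns $*$ on three distinct values. Counting its models amounts to summing $2^{\mathrm{weight}}$ over the solutions of a linear system, which is #P-hard (Dyer et al., 2009).

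Let $\Gamma$ be signed and Mal'tsev. Its Mal'tsev operation $p$ is conservative, and by Lemma 3 we may assume it is a minority. A *congruence* is an equivalence relation preserved by $p$. A *sort* is a quotient of a nonempty subset of $D$ by a congruence, with the induced conservative minority. Nonempty subsets and quotients of sorts are again sorts, up to isomorphism.

In this section every variable has a sort and all gates are unary. An atom is any relation of bounded arity that is preserved by $p$, written on distinct variables. Taking preimages in $D$ shows that satisfiability of pp-formulas remains polynomial. We will reduce the size of the sorts one step at a time.

### 6.1 Modules and Basic Atoms

A nonempty subset $C$ of a sort is a *module* if collapsing $C$ to a point, and nothing else, gives a congruence.

**Lemma 6** *(i) If exactly two arguments of $p$ lie in some class of a congruence, then $p$ returns the third. (ii) Classes of congruences are modules, and so are modules of modules. (iii) Two modules are nested or disjoint.*

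**Proof** (i) In the quotient, $p$ returns the class of the third argument, and $p$ is conservative.

(ii) Let $C$ be a class, and replace an argument $a\in C$ by $a'\in C$. We must show that the value is unchanged or stays in $C$. If another argument lies in $C$, this follows from (i) or from conservativity. If the other two lie together in another class, the values are $a$ and $a'$ by (i). If the three classes are distinct, they determine which argument is returned.

Now let $a,a'$ lie in a module $C'$ of a module $C$. If both other arguments lie in $C$, use that $C'$ is a module of $C$. If exactly one does, use (i). If neither does, then, as $C$ is a module, the values are equal or are $a$ and $a'$.

(iii) If $a\in C\setminus C'$, $b\in C\cap C'$ and $c\in C'\setminus C$, then (i) gives both $p(a,b,c)=c$ and $p(a,b,c)=a$. □

Thus, in a sort with at least two elements, the maximal proper modules are the classes of the largest proper congruence. We call the quotient the *top* of the sort. A sort is a *chain sort* if exactly one of its modules is minimal among those with at least two elements. This module is its *tip*.

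**Definition 5 (basic atom)** *Let $B$ be a chain sort with tip $C$. Let $S_j$ be a subset of the sort of $x_j$, and let $f_j:S_j\to B$ be a surjective homomorphism. A* basic atom *requires $x_j\in S_j$ for all $j$, together with one of the following conditions.*

- *A* link*: $f_1(x_1)=f_2(x_2)$.*
- *An* equation*, where $C=\{0,1\}$: the $f_j(x_j)$ all equal one element outside $C$, or they all lie in $C$ and have a prescribed sum modulo 2.*

Links are clearly preserved by $p$. For equations, take three satisfying tuples. If all three lie in $C$, then $p$ acts as $\oplus$. Otherwise, by Lemma 6(i) and because $C$ is a module, $p$ returns one of the three tuples of values in $B$.

**Lemma 7** *Every relation preserved by $p$ is a conjunction of unary and basic atoms.*

**Proof** Let $R\ne\emptyset$ have unary projections $D_i$, and let $x\in\prod_iD_i\setminus R$. By induction on $\sum_i|D_i|$ we find a basic atom, with $S_i=D_i$, that holds on $R$ and fails at $x$. Constant coordinates can be discarded.

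Call $i$ and $j$ *tied* if $i=j$ or the projection $R_{ij}$ differs from $D_i\times D_j$. In the latter case the fibres of $R_{ij}$ are equal or disjoint, so $R_{ij}$ induces an isomorphism between quotients with at least two elements. It therefore induces an isomorphism between the tops. Conversely, coordinates whose top values determine each other are tied. So being tied is an equivalence relation.

Choose a minimal set $J$ such that $x_J\notin R_J$.

*Case 1: $J$ meets two tied classes.* For each $i\in J$, changing $x_i$ to some $c_i$ puts $x_J$ in $R_J$. Let $\theta_i$ relate two values of coordinate $i$ when they have a common extension in $R_J$. This is a congruence, and membership in $R_J$ depends only on the $\theta_i$-class of that coordinate. In particular $x_i$ and $c_i$ are not related.

Fix $i\in J$ and take $j\in J$ not tied to it. Let $\Theta$ be the congruence on $D_i\times D_j$ defined in the same way. Then $(c_i,x_j)\,\Theta\,(x_i,c_j)$. For $a\in D_i$, apply $p((a,x_j),(c_i,x_j),\cdot)$ to both sides. This gives
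$$(a,x_j)\ \Theta\ (p(a,c_i,x_i),c_j).$$
If $p(a,c_i,x_i)=a$, then $x_j\,\theta_j\,c_j$, which is false. So $p(a,c_i,x_i)\in\{c_i,x_i\}$. Elements $a$ giving the same value are $\theta_i$-related. Thus $\theta_i$ has two classes, and its quotient is the top of $D_i$.

Hence $R_J$ is the preimage of a relation on two-element tops. That relation is closed under $x\oplus y\oplus z$, so it is affine, and $x$ violates one of its equations.

*Case 2: $J$ lies in one tied class.* Identify the tops with one sort $T$. If the $x_j$, $j\in J$, have different top values, then $x$ violates a link into $T$. Otherwise let $c$ be their common top value. Apply induction to the tuples of $R_J$ with top value $c$. This gives a basic atom with maps $f_j$ from the modules over $c$ onto a chain sort $B'$.

Let $B$ be $T$ with $c$ replaced by $B'$. Extend $f_j$ to $D_j$ by sending every other element to its top value. The classes of the kernel are modules, so the kernel is a congruence. The induced operation on $B$ does not depend on $j$: it is given by $B'$, by Lemma 6(i) or by $T$, according as three, two or at most one of its arguments lie in $B'$. The maximal proper modules of $B$ are $B'$ and singletons, so $B$ is a chain sort with the tip of $B'$. The extended atom holds on $R$ and fails at $x$. □

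### 6.2 Preparing the Largest Sorts

Let $h\ge3$ be the largest size of a sort in the sentence, and call a variable *large* if its sort has size $h$.

We first arrange that large variables have chain sorts. Any other sort of size $h$ has two disjoint modules $C_1,C_2$ with at least two elements each. Replace a variable $x$ of that sort by the pair $(x/C_1,x/C_2)$. Its quantifier is relativized to the image of this injective homomorphism, and atoms are replaced by their images. A gate component $x\in S$ becomes two unary components. One fails when $x\notin S\cup C_1$, and the other when $x\in C_1\setminus S$. This preserves the number of failures.

For a large variable $x$, let $x^-$ be its value with the tip collapsed. For other variables put $x^-=x$. Decompose the atoms outside gates by Lemma 7. An occurrence of a large $x$ in a basic atom, with subset $S$ and map $f$, is of one of three kinds.

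- $S$ is the whole sort and $f$ is injective. Then $|B|=h$, so all variables of the atom are large and all its maps are isomorphisms on their whole sorts. We call the atom *full*.
- $S$ is the whole sort and $f$ is not injective. Then a class of its kernel contains the tip, so the atom depends on $x$ only through $x^-$.
- $S$ is a proper subset. We say that the atom *marks* $x$ with $S$.

**Lemma 8** *In polynomial time the sentence can be turned into an equivalent bounded sentence, without increasing $h$, in which large variables have chain sorts and every non-unary atom has one of two properties. Either it is full, or, for each of its large variables $x$, it depends on $x$ only through $x^-$ or forbids some value of $x^-$.*

**Proof** Call a large variable *wide* if its tip has at least three elements. Full atoms on wide variables are links given by bijections. We remove the marks on wide variables by distinguishing cases, in each of which some variables range over proper subsets. We must show that boundedly many cases suffice.

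*States and shapes.* Write the sentence as (2). Let $H_j$ consist of the full links of $L_j$ between wide variables and of its marks $x\in S$ on wide variables. Thus $L_j$ implies $H_j$.

Let $H$ be any conjunction of such links and marks. Call a variable *narrow* in $H$ if its connected component carries a mark, or a cycle whose bijections do not compose to the identity. Let $N(H)$ be the set of narrow variables.

The *state* $H^\circ$ marks each narrow variable with the set of values it takes in the solutions of its component. This is a proper subset. The state also contains all links obtained by composition in the other components. So $H$ implies $H^\circ$. For a state $V$, let $V|_s$ consist of its links and marks within $Y_s$. The *shape* of $H$ is $H^\circ$ with the subsets in its marks forgotten.

The shape of a conjunction depends only on the shapes of its terms. If $U$ lies within $Y_s$ and $V$ is a state, then $(U\wedge V)^\circ|_s$ and $U\wedge V|_s$ have the same shape. Indeed, marked variables are isolated in $V$, and any path of $V$ between variables of $Y_s$ can be shortcut.

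Let $\mathcal H_q$ consist of the shapes of the $H_j$. Let $\mathcal H_{s-1}$ consist of the restrictions to $Y_{s-1}$ of the conjunctions of members of $\mathcal H_s$. By the preceding paragraph, every shape obtained from the $H_j$ by any number of conjunctions and restrictions is a conjunction of members of $\bigcup_s\mathcal H_s$. So the number $c$ of such shapes is bounded.

*Stable states.* Put $\mathcal S_0=\{\text{true}\}$. Let $\mathcal S_{d+1}$ consist of all $H^\circ|_s$, where $H$ is a conjunction of members of $\mathcal S_d$ and of formulas $H_j$. These sets increase with $d$ and have bounded size for bounded $d$. Put $\ell_q=1$ and $\ell_{s-1}=c(\ell_s+1)+1$.

Let $x$ be an assignment to $Y_s$, and let $W\in\mathcal S_d$ lie within $Y_s$. Call $(W,d)$ *stable* for $x$ if

- $x$ satisfies $W$, and
- $x$ falsifies $(W\wedge V)^\circ$ for every $V\in\mathcal S_{d+\ell_s}$ within $Y_s$ such that $N(W\wedge V)\ne N(W)$.

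At level 0 take $(\text{true},0)$. Suppose $(W,d)$ is stable at level $s-1$, and extend the assignment to $Y_s$. While the current pair is not stable at level $s$, replace its state $W$ by an offending $(W\wedge V)^\circ$, and add $\ell_s+1$ to its index. The narrow set grows each time, so this happens at most $c$ times. We reach a stable pair $(W',d')$ with $d'\le d+c(\ell_s+1)$.

The assignment satisfies $W'|_{s-1}$, which belongs to $\mathcal S_{d+\ell_{s-1}}$. Stability of the original pair $(W,d)$ therefore gives
$$N(W')\cap Y_{s-1}=N(W).\tag{3}$$

*Rewriting.* Proceed from the outermost block. Replace $\exists X_s\,\psi$ by the disjunction of the formulas
$$\exists X_s\,\big((W',d')\text{ is stable}\ \wedge\ \psi\big)$$
over the boundedly many pairs satisfying (3) and the bound on $d'$. Treat $\forall$ dually. In each case, give the narrow variables of $X_s$ the sorts with which $W'$ marks them, omitting the case if one of these is empty. Every assignment falls under some case, so the result is equivalent.

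By (3), later cases do not change which variables of $Y_s$ are narrow. Hence the stability conditions use only unary atoms and full links between variables that remain large.

Let $W$ be the state at level $q$. If $N(W\wedge H_j)\ne N(W)$, then stability with $V=H_j^\circ$ shows that $L_j$ is false, and we replace it by false. Otherwise all marks of $H_j$ are on narrow variables, and none of its links joins a narrow variable to one that is not narrow. So no non-unary atom marks a remaining wide variable.

*Two-element tips.* Let an atom mark a remaining large variable $x$ with $S$. If $S$ contains both elements of the tip, then the atom forbids a value of $x^-$. Otherwise $x^-$ determines $x$ on $S$. The atom is then equivalent to $x\in S$ together with an atom that depends on $x$ only through $x^-$. □

### 6.3 Collapsing the Tips

**Lemma 9** *A sentence as in Lemma 8 can be turned in polynomial time into an equivalent bounded sentence, with unary gates, whose sorts have size less than $h$.*

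**Proof** Write the sentence as (2), and let $k$ bound the thresholds of its gates.

*Scenarios.* Let $L_j^-$ be obtained from $L_j$ by replacing each atom with its image under $x\mapsto x^-$. Define sets of pp-formulas by
$$\mathcal E_q=\{L_j^-\}_j,\qquad\mathcal E_{s-1}=\Big\{\exists X_s\bigwedge\gamma\ \Big|\ \gamma\subseteq\mathcal E_s\Big\}.$$
All their variables have sorts of size less than $h$.

The *scenario* of an assignment $x$ to $Y_s$ is $\sigma=(\gamma_1,\dots,\gamma_s)$, where $\gamma_i$ is the set of members of $\mathcal E_i$ satisfied by $x^-$. Let $W_\sigma$ be the conjunction of all members of all the $\gamma_i$. Call a sequence $\sigma$ *consistent* if $W_\sigma$ is satisfiable and $\exists X_i\bigwedge\gamma_i$ belongs to $\gamma_{i-1}$ for $1<i\le s$. All scenarios are consistent, and there are boundedly many consistent sequences. If $\sigma\gamma$ is consistent, the projection of $W_{\sigma\gamma}$ onto $Y_s$ is $W_\sigma$.

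A large variable $x$ is *exposed* in $\sigma$ if $W_\sigma$ forbids some value of $x^-$. Group the other large variables into *islands*: two belong together when $W_\sigma$ implies that one lies in its tip exactly when the other does. These notions are computed by satisfiability tests.

By the projection property, passing from $\sigma$ to $\sigma\gamma$ exposes no further variable of $Y_s$ and merges no two islands. An island of $\sigma\gamma$ thus extends one island of $\sigma$, or is *new*, that is, contained in $X_{s+1}$.

An island is *active* in an assignment if its variables lie in their tips. The *reduced* assignment replaces each island variable $x$ by $x^-$. Exposed variables range over the proper subsets allowed by $W_\sigma$. So all sorts of the reduced assignment have size less than $h$.

*The matrix.* Fix $\sigma$ of length $q$. If $L_j^-\notin\gamma_q$, then $L_j$ is false. Otherwise $W_\sigma$ implies $L_j^-$. A full atom of $L_j$ then makes the collapsed values of its variables determine each other. So these variables are all exposed or all in one island. By Lemma 8, every other non-unary atom of $L_j$ depends only on the reduced assignment.

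Call *inner atoms* of $L_j$ the restrictions to the tips of its unary and full atoms on islands. Then $L_j$ holds exactly when the reduced assignment satisfies a certain conjunction of atoms and no inner atom on an active island fails.

Similarly, a gate component $x\in S$ on an island variable can fail in two exclusive ways. Either $x$ lies outside both $S$ and the tip, which is a unary condition on $x^-$, or the island is active and the restriction of the component to the tip fails. We call this restriction an inner atom of the gate.

Thus $F$ is determined by the reduced assignment and by a vector of counts. For each $L_j$ and each gate, the vector gives the number of failing inner atoms on active islands, truncated at $k+1$. For a fixed vector $T$, we can express $F$ by a bounded formula $\psi_{\sigma,T}$ in the reduced variables, with unary gates.

*Types.* Let $M_q$ be the commutative monoid of these vectors under truncated addition, written multiplicatively. Let $M_s$ consist of the tuples, indexed by the sets $\gamma\subseteq\mathcal E_{s+1}$, of nonempty subsets of $M_{s+1}$. Tuples are multiplied coordinatewise and subsets elementwise. Each $M_s$ has bounded size.

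Let $\sigma$ be consistent of length $s$, let $Z$ be a union of its islands, and let $y$ assign tip values to $Z$. We define $T_\sigma(Z,y)\in M_s$. For $s=q$ it counts the inner atoms on $Z$ that fail at $y$. For $s<q$ put
$$T_\sigma(Z,y)[\gamma]=\{T_{\sigma\gamma}(Z^\gamma,y')\mid y'\text{ extends }y\text{ by tip values}\},$$
where $Z^\gamma$ is the union of the islands of $\sigma\gamma$ that meet $Z$. If $\sigma\gamma$ is inconsistent, take $\{1\}$ instead. Since islands never merge, backward induction on $s$ shows that $T_\sigma(Z,y)$ is the product of the types of the islands in $Z$.

For an island $K$ of $\sigma$, let $P_{\sigma,K}$ be the set of all $T_\sigma(K,y)$. Identify tips with subsets of $D$, the two-element ones with $\{0,1\}$. The inner atoms then belong to a uniform language $\Delta$ as in Section 2. By backward induction, "$T_\sigma(K,y)=T$" is expressed by a bounded $\Delta$-formula. So Proposition 2 computes $P_{\sigma,K}$ in polynomial time.

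*Moves.* Let $x$ have scenario $\sigma$ of length $s$, and let $T$ be the type of the union of its active islands. Fix a reduced extension to $X_{s+1}$ with scenario $\sigma\gamma$. Its lifts are obtained by choosing tip values freely for the variables of $X_{s+1}$ in active islands. The types of these lifts therefore form exactly the set
$$T[\gamma]\cdot\prod_{K\text{ new and active}}P_{\sigma\gamma,K}.\tag{4}$$

If a finite commutative monoid $M$ satisfies $m^e=m^{e+1}$, then its nonempty subsets satisfy $P^{e|M|}=P^{e|M|+1}$. Indeed, in such a product some factor occurs often enough for one copy to be added or removed. As $M_q$ satisfies an identity of this form, so do all the $M_s$ and their monoids of subsets.

Hence (4) depends only on the number of new active islands having each possible set $P$, truncated at a bounded value. Choose one variable in each island. These truncated numbers are then expressed by unary gates, with components saying that $x^-$ is not the collapsed tip. So "$T'$ belongs to (4)" is a bounded formula in the reduced variables. The condition "$\gamma_{s+1}=\gamma$" is one too, being a Boolean combination of the members of $\mathcal E_{s+1}$.

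*The new sentence.* If $Q_{s+1}=\exists$, put
$$\psi_{\sigma,T}=\bigvee_{\gamma,\,T'}\exists X_{s+1}\ \big(\gamma_{s+1}=\gamma\ \wedge\ T'\text{ belongs to (4)}\ \wedge\ \psi_{\sigma\gamma,T'}\big),$$
where $\sigma\gamma$ is consistent and $X_{s+1}$ is reduced according to $\sigma\gamma$. Treat $\forall$ dually.

By backward induction, take any assignment with scenario $\sigma$ and type $T$. The original subformula holds at it exactly when $\psi_{\sigma,T}$ holds at its reduction. The required sentence is $\psi_{\emptyset,1}$. The recursion has bounded depth and bounded branching, so this sentence is bounded and has polynomial size. □

**Proposition 3** *If $\Gamma$ is signed and Mal'tsev, $k$-bounded sentences with unary gates are decidable in polynomial time for every fixed $k$.*

**Proof** Apply Section 6.2 and Lemma 9 for $h=|D|,\dots,3$. Arities stay bounded. At the end all sorts have at most two elements, and $p$ acts on them as $\oplus$. All atoms are then affine, and Proposition 2 applies. □

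## 7. Hard Classes

An *encoding* consists of a set $U\subseteq D^r$ and a surjection $\beta:U\to\{0,1\}$ with the following property. For some fixed $k_0$, given any 3CNF $\psi$, one can compute in polynomial time a $k_0$-bounded formula expressing

> "$\bar x_1,\dots,\bar x_n\in U$ and $(\beta(\bar x_1),\dots,\beta(\bar x_n))$ satisfies $\psi$".

An encoding gives the hardness claimed in the theorems. For odd $\ell$, quantified 3CNF formulas with $\ell$ alternating blocks, starting with $\exists$, are $\Sigma_\ell^P$-complete (Wrathall, 1976). Replace each Boolean variable by a tuple, and relativize each block to $U$ using the empty 3CNF. The resulting bound depends only on $k_0$ and $\ell$.

**Proposition 4** *Every language that is not uniform has an encoding.*

**Proof** Let the pp-formula $\phi(\bar x,\bar y)$ have a fibre of size $m\ge1$ and a larger one. Let $U$ be the set of tuples with nonempty fibre, and put $\beta(a)=1$ when $|\phi(a)|>m$. Fix $c\in D$. The formula
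$$\mathrm{One}(\bar u)=[u_1=c,\dots,u_N=c]_1\wedge\neg\bigwedge_i(u_i=c)$$
says that $u_s\ne c$ for exactly one index $s$.

Let $C_i$ be the conjunction of $u_i=c$ and $\bar y_i^0=\dots=\bar y_i^m$. Let $\mathrm{Read}(\bar u;\bar x_1,\dots,\bar x_N)$ be
$$\exists(\bar y_i^j)\ \Big(\bigwedge_{i,j}\phi(\bar x_i,\bar y_i^j)\ \wedge\ [C_1,\dots,C_N]_1\ \wedge\bigwedge_{0\le j<j'\le m}\neg\bigwedge_i\bar y_i^j=\bar y_i^{j'}\Big).$$
Suppose that all $\bar x_i$ lie in $U$ and that $\bar u$ selects $s$. Then $C_s$ fails, so the gate forces all other $C_i$. The last conjunct then says that the $m+1$ tuples $\bar y_s^j$ are distinct. Hence Read holds exactly when $\beta(\bar x_s)=1$.

Group the clauses of a 3CNF by their eight sign patterns. For a group of $N$ clauses, use three copies of Read, on the lists of their first, second and third variables. Then state that no $\bar u$ satisfying One selects a falsified clause. The resulting bound does not depend on $N$. □

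**Proposition 5** *Every language that is not Mal'tsev has an encoding without gates.*

**Proof** Call a relation $R$ *repeatable* if $R(\bar x_1)\wedge\dots\wedge R(\bar x_N)$ is expressed by a formula without gates, computable in time polynomial in $N$, whose number of negations is bounded independently of $N$. Atoms are repeatable, and repeatable relations are closed under pp-definitions.

If $\phi$ and $\psi$ are repeatable, so is
$$\exists\bar y\,\phi(\bar x,\bar y)\ \wedge\ \forall\bar y\,(\phi(\bar x,\bar y)\to\psi(\bar x,\bar y)).\tag{5}$$
Indeed, a product of nonempty sets is included in another product exactly when each factor is. So $N$ copies of (5) are expressed by a single formula of the same form, built on $\bigwedge_i\phi(\bar x_i,\bar y_i)$ and $\bigwedge_i\psi(\bar x_i,\bar y_i)$.

By Lemma 1, some pp-formula $\phi$ has two distinct fibres that meet. Then $\chi=\phi(\bar x,\bar y)\wedge\phi(\bar x',\bar y)$ has nonempty fibres $\chi(v_0)\subsetneq\chi(v_1)$. Choose them with no fibre strictly between them. By (5), the relation $v\le w$ defined by $\emptyset\ne\chi(v)\subseteq\chi(w)$ is repeatable.

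Put $U=\{v\mid v_0\le v\le v_1\}$, and let $\beta(v)=i$ when $\chi(v)=\chi(v_i)$. The set $U$ and both Boolean constants are repeatable. On $U$, the clause $\beta(v)\wedge\beta(v')\to\beta(v'')$ says that every $w\in U$ below $v$ and $v'$ is below $v''$. This has the form (5), since $w=v_0$ qualifies. Dually, $\beta(v'')\to\beta(v)\vee\beta(v')$ is repeatable. These two clauses and the constants pp-define negation, and hence all 3-clauses. □

Propositions 2 and 4 prove Theorem 1. Propositions 3 and 5 prove Theorem 2. On small domains the assumption that $\Gamma$ is signed can be dropped.

**Proposition 6** *For sentences without gates, the dichotomy of Theorem 2 holds for every language with $|D|\le3$. For $|D|=4$, some Mal'tsev language has an encoding without gates.*

**Proof** For $|D|\le3$, Propositions 2 and 5 leave only the languages that are Mal'tsev and not uniform. By Lemma 2, such a language defines an equivalence relation with classes $\{0,1\}$ and $\{*\}$, up to renaming. Take $m$ from Lemma 3 and put
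$$m'(x,y,z)=m(m(x,y,z),m(x,y,x),y).$$
Both $m$ and $m'$ act as $\oplus$ on $\{0,1\}$ and on the quotient. So they return $*$ when exactly one argument is $*$. For $b\ne*$, the Mal'tsev identities then give $m'(*,*,b)=m'(*,b,*)=m'(b,*,*)=b$. Thus $m'$ is a conservative minority. We may add all unary relations to the language and apply Proposition 3.

For $D=\{0,1,2,3\}$, define $g:D\to\mathbb Z_3$ by $g(x)=\min(x,2)$. Take the relations $g(x)=g(y)$ and $g(x)+g(y)+g(z)=1$. They are preserved by any Mal'tsev operation that lifts $x-y+z$. The set $\{0,1\}$ is defined by $\forall y\,(g(x)=g(y)\to x=y)$, so it is repeatable by (5). On this set the second relation is one-in-three, which pp-defines every Boolean relation (Schaefer, 1978). □

## 8. Discussion and Perspectives

For every fixed bound, we have obtained polynomial abduction when the knowledge base and the query are

- bounded formulas over any uniform language, including affine formulas and coset constraints over any finite group (Theorem 1);
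- bounded formulas with unary gates over any signed Mal'tsev language (Theorem 2);
- bounded formulas without gates over any Mal'tsev language on at most three values (Proposition 6).

Each list is complete in its setting unless P = NP. On two values, Lemma 3 shows that all three criteria select exactly the affine languages. Among Boolean languages, affine formulas are therefore the only ones for which Zanuttini's three operations can be composed any fixed number of times in polynomial time, unless P = NP.

The degrees of our polynomials grow very quickly with the bound, and we have not tried to reduce them.

One case remains unclassified: sentences without gates over Mal'tsev languages that are neither signed nor uniform, on four or more values. Unless P = NP, Proposition 6 shows that a Mal'tsev operation is not sufficient there. The example opening Section 6 shows that #P-hardness of counting does not rule out a polynomial algorithm.
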